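# Noise-Uniform Velocity Regularity for Optimal-Transport Flow Matching on Manifold-Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-transport flow matching moves each Gaussian seed along a straight line to its image under the Brenier map. We study its population velocity when the target is a positive $C^1$ density on a closed $C^3$ submanifold of dimension $1\le k<d$, convolved with Gaussian noise of size $\sigma$. For small $\sigma$, the global Lipschitz constant of the Brenier map is at least $e^{c/\sigma^2}$. We prove that there is nevertheless an open set of seeds of full measure, independent of $\sigma$, on whose compact subsets the Jacobian has $k$ eigenvalues of order one and $d-k$ of order $\sigma$, uniformly for small $\sigma$. Along these trajectories, at every time $t\in[0,1]$, the velocity has bounded tangential growth and contracts normal directions at the inverse effective noise scale. We also identify the limit in probability of the rescaled Jacobian. Its normal block comes from a second transport problem, posed on the fibers of the noiseless map and weighted by curvature. No convexity, connectedness or regularity of the transport potentials is assumed. The constants depend on the target and the compact set, and are not explicit.

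## 1 Introduction

Flow matching (FM) [1] learns the velocity of an interpolation between a Gaussian seed and a data point. Its optimal-transport version (OT-FM) [2, 3] couples the two endpoints optimally, which straightens the trajectories. We consider the noisy-manifold target
$$\nu_\sigma=(f\operatorname{Vol}_{\mathcal M})*\mathcal N(0,\sigma^2I_d)$$
and the Brenier map $T_\sigma$ from the standard Gaussian $\gamma$ to $\nu_\sigma$. Our question is: *what does the Jacobian of the OT-FM velocity look like as $\nu_\sigma$ collapses onto $\mathcal M$?*

This Jacobian governs how velocity errors reach the generated sample [4]. For the independent coupling, Xu, Yu and Fukumizu [5] showed that it has a mild tangential block and a contracting normal block, near $\mathcal M$ and on a late time window of length $O(\sigma)$. Their proof uses an explicit posterior formula, and they list the optimal-transport path among the cases it does not cover. For that path, the velocity is determined by a Monge–Ampère equation that degenerates as $\sigma\to0$.

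**The global-estimate bottleneck.** Caffarelli's contraction theorem [6] gives $DT_\sigma\succeq\sigma I$. There is no comparable upper bound, because $\sup\|DT_\sigma\|\ge e^{c/\sigma^2}$ (Proposition 5.2). Local regularity theory does not apply directly either. The target density ranges from order $\sigma^{k-d}$ to exponentially small values in any fixed neighborhood of a point of $\mathcal M$.

**The noiseless picture is known conditionally.** At $\sigma=0$, Fukumizu et al. [7] derive a tangential–normal splitting for OT-FM, assuming among other things that the dual potential is $C^2$ along $\mathcal M$. Even granting this, stability of optimal transport gives convergence of the maps without pointwise control of their derivatives. Such control requires resolving the potential to order $\sigma$ at tangential distance $\sqrt\sigma$. Over that distance, the manifold bends by as much as the thickness of the noise.

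**Contributions: uniform anisotropy and its limit.** Let $\mathcal M$ be closed and $C^3$, and let $f$ be positive and $C^1$. We construct an open set $\Omega$ with $\gamma(\Omega)=1$ and prove the following, where $P_T,P_N$ denote tangent and normal projectors.

1. **Sharp Hessian bounds** (Section 3). On compact subsets of $\Omega$, and for all small $\sigma$,
$$c\,(P_T+\sigma P_N)\preceq DT_\sigma\preceq C\,(P_T+\sigma P_N).$$
2. **The limiting Jacobian and the velocity** (Section 4). After rescaling, $DT_\sigma$ converges in probability to a block-diagonal matrix. Its blocks come from the noiseless transport and from a transport within each fiber. On compact subsets of $\Omega$, the velocity satisfies anisotropic bounds throughout $[0,1]$.
3. **Stability** (Section 5). Trajectories from a compact subset of $\Omega$ amplify perturbations by a factor independent of small $\sigma$.

**Organization.** Section 2 gives the model and defines $\Omega$. Sections 3–5 state the results, and Section 6 discusses their limits. Appendix A covers related work. Appendices B–E contain the proofs.

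## 2 Setup and regular seeds

### 2.1 Geometric model

**Assumption 1 (Manifold).** $\mathcal M\subset\mathbb R^d$ is a compact embedded $C^3$ submanifold without boundary, of dimension $1\le k<d$.

**Assumption 2 (Density).** $\nu_0=f\operatorname{Vol}_{\mathcal M}$ is a probability measure, with $f\in C^1(\mathcal M)$ strictly positive.

Both assumptions hold throughout, and $0<\sigma\le1$. Put $m=d-k$ and $A[u]=\langle u,Au\rangle$. Let $q_\sigma$ be the density of $\nu_\sigma$, and write $\gamma$ also for the Gaussian density. The nearest-point projection is $\pi_{\mathcal M}$. For $n\in N_y\mathcal M$, the shape operator is defined by $S_n[u]=\langle n,\mathrm{II}_y(u,u)\rangle$.

For $y,z\in\mathcal M$ and $u=P_T(y)(z-y)$, compactness gives
$$|P_N(y)(z-y)|\le C|z-y|^2,\qquad \big|P_N(y)(z-y)-\tfrac12\mathrm{II}_y(u,u)\big|\le C|z-y|^3. \tag{1}$$
The map $z\mapsto u$ has a local inverse $\zeta_y$ on a ball of uniform radius, with $|u|\le|\zeta_y(u)-y|\le2|u|$. In this chart $\nu_0$ has density $f(y)+O(|u|)$. Also, $\nu_0(B(y,s))\le Cs^k$ for all $s>0$.

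### 2.2 Optimal-transport flow matching

Write $T_\sigma=\nabla\Phi_\sigma$ with $\Phi_\sigma$ convex [8]. Let $\psi_\sigma$ be the convex conjugate, normalized by $\int\psi_\sigma\,d\nu_0=0$. Since both densities are smooth and positive on $\mathbb R^d$, $T_\sigma$ is a smooth diffeomorphism [9], with inverse $\nabla\psi_\sigma$ and $\det DT_\sigma=\gamma/q_\sigma(T_\sigma)$.

The OT-FM trajectory from $x$ is $x_t=(1-t)x+tT_\sigma(x)$. The population velocity is defined by $v_t(x_t)=T_\sigma(x)-x$. Hence
$$\nabla v_t(x_t)=j_t(DT_\sigma(x)),\qquad j_t(H)=(H-I)\big((1-t)I+tH\big)^{-1}. \tag{2}$$
As in [5], set $\sigma_t^2=(1-t)^2+t^2\sigma^2$. Then $\sigma_t\asymp1-t+t\sigma\ge\sigma$.

### 2.3 Reduction to the manifold

Removing the noise from the optimal coupling leaves a coupling of $\gamma$ and $\nu_0$ that is almost optimal pointwise.

**Lemma 2.1.** *We have $DT_\sigma\succeq\sigma I$. Let $Y\sim\nu_0$ and $\xi\sim\gamma$ be independent, and set $X=\nabla\psi_\sigma(Y+\sigma\xi)$. Then $X\sim\gamma$ and*
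$$|X-\nabla\psi_\sigma(Y)|\le|\xi|,\qquad \Phi_\sigma(X)+\psi_\sigma(Y)-\langle X,Y\rangle\le\tfrac\sigma2|\xi|^2. \tag{3}$$

**Lemma 2.2.** *As $\sigma\to0$, $\psi_\sigma$ converges uniformly on $\mathcal M$ to a function $\psi_0$. The Brenier map from $\gamma$ to $\nu_0$ is $T_0=\nabla\Phi_0$, where $\Phi_0(x)=\max_{z\in\mathcal M}\{\langle x,z\rangle-\psi_0(z)\}$.*

Call $x$ a *regular seed* if there are $y\in\mathcal M$ and $c(x)>0$ such that $\psi_0$ has a second-order Taylor expansion at $y$ and
$$\psi_0(z)-\psi_0(y)-\langle x,z-y\rangle\ge c(x)|z-y|^2\qquad(z\in\mathcal M). \tag{4}$$
Necessarily $y=T_0(x)$. Let $\Omega$ be the set of regular seeds.

**Lemma 2.3.** *$\gamma$-almost every point belongs to $\Omega$.*

## 3 Noise-uniform regularity of the transport map

We first control the dual potential down to the scale $\sqrt\sigma$.

**Proposition 3.1 (Quadratic growth).** *Under Assumptions 1–2, $\Omega$ is open and $\psi_0$ is $C^2$ near $T_0(\Omega)$. The map $T_0$ is $C^1$ on $\Omega$, with*
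$$DT_0(x)=H_0(x)P_T(y),\qquad H_0(x)=\big(\nabla^2_{\mathcal M}\psi_0(y)-S_{P_N(y)x}\big)^{-1}\succ0,\qquad y=T_0(x). \tag{5}$$
*For every compact $\mathcal K\subset\Omega$ there are $c,C,\sigma_0>0$ with the following property. If $x\in\mathcal K$, $\sigma\le\sigma_0$, and $y$ maximizes $\langle x,\cdot\rangle-\psi_\sigma$ on $\mathcal M$, then for all $z\in\mathcal M$,*
$$c|z-y|^2-C\sigma\le\psi_\sigma(z)-\psi_\sigma(y)-\langle x,z-y\rangle\le C|z-y|^2+C\sigma. \tag{6}$$

*Proof sketch.* The restriction $\psi_\sigma|_{\mathcal M}$ satisfies no closed equation. However, (3) allows us to compare the masses transported into its level sets. These comparisons show that small deviations from a quadratic are nearly harmonic at scales well above $\sqrt\sigma$. Iterating gives (6). Appendix C has the proof. □

**Theorem 3.2 (Anisotropic Hessian bound).** *Under Assumptions 1–2, let $\mathcal K\subset\Omega$ be compact. There are $c,C,\sigma_0>0$, depending on $\mathcal K,\mathcal M,f$, such that for $x\in\mathcal K$ and $\sigma\le\sigma_0$, we have $\operatorname{dist}(T_\sigma(x),\mathcal M)\le C\sigma$ and*
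$$c\,(P_T+\sigma P_N)\preceq DT_\sigma(x)\preceq C\,(P_T+\sigma P_N). \tag{7}$$
*The projectors are taken at $\pi_{\mathcal M}(T_\sigma(x))$.*

Since $\Omega$ is open and has full measure, $\gamma(\mathcal K)$ can be arbitrarily close to one. The proof rescales $\Phi_\sigma$ on a box of tangential width $\sqrt\sigma$ and normal width of order one. By (6), the Monge–Ampère equation is uniformly nondegenerate on the rescaled box.

## 4 Anisotropic velocity structure

We next identify the matrices behind (7). For $y\in T_0(\Omega)$, (1) and (4) show that
$$\Omega\cap T_0^{-1}(y)=\nabla_{\mathcal M}\psi_0(y)+K_y$$
for an open convex set $K_y\subset N_y\mathcal M$. By (5) and the coarea formula, the conditional law of $P_N(y)X$ given $T_0(X)=y$ is
$$\mu_y(dn)\ \propto\ \mathbf 1_{K_y}(n)\,\det\big(\nabla^2_{\mathcal M}\psi_0(y)-S_n\big)\,e^{-|n|^2/2}\,dn. \tag{8}$$
Let $\nabla\chi_y$ be the Brenier map from $\mu_y$ to the standard Gaussian on $N_y\mathcal M$. With $y=T_0(x)$, define almost everywhere
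$$G(x)=\nabla\chi_y(P_N(y)x),\qquad \Gamma(x)=\nabla^2\chi_y(P_N(y)x).$$
Finally, put $R_s=P_T+\sqrt s\,P_N$.

**Theorem 4.1 (Small-noise limit).** *Under Assumptions 1–2, take the projectors at $T_0(x)$. As $\sigma\to0$, in $\gamma$-probability,*
$$\frac{T_\sigma-T_0}{\sqrt\sigma}\to0,\qquad \frac{P_N(T_\sigma-T_0)}{\sigma}\to G, \tag{9}$$
$$R_\sigma^{-1}\,DT_\sigma\,R_\sigma^{-1}\to H_0\oplus\Gamma. \tag{10}$$
*Moreover, $\Gamma\succeq I$ almost everywhere.*

For the uniform law on the unit sphere, $T_0(x)=x/|x|$ and $\Omega=\mathbb R^d\setminus\{0\}$. Formula (8) is then the $\chi_d$ distribution, and $G$ is its increasing rearrangement to a standard normal variable.

**Theorem 4.2 (Anisotropic OT-FM velocity).** *Under Assumptions 1–2, write $J_t=\nabla v_t(x_t)$.*

*(a) Take $\mathcal K$ and the projectors as in Theorem 3.2. For all sufficiently small $\sigma$, all $x\in\mathcal K$ and all $t\in[0,1]$,*
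$$\|P_TJ_tP_T\|\le C,\qquad \|P_TJ_tP_N\|\le\frac{C\sqrt\sigma}{\sigma_t},\qquad -\frac C{\sigma_t}P_N\preceq P_NJ_tP_N\preceq-\frac c{\sigma_t}P_N.$$
*Consequently, for tangent $u$ and normal $w$,*
$$\langle u+w,J_t(u+w)\rangle\le C|u|^2-\frac c{\sigma_t}|w|^2. \tag{11}$$

*(b) With the projectors at $T_0(x)$, as $\sigma\to0$,*
$$\sup_{t\in[0,1]}\big\|R_{\sigma_t}\big(J_t-j_t(H_0\oplus\sigma\Gamma)\big)R_{\sigma_t}\big\|\to0\qquad\text{in $\gamma$-probability}.$$

The leading normal block is therefore $-\big((1-t)I+t\sigma\Gamma\big)^{-1}$. For the independent coupling, that block is a universal scalar which changes sign shortly before $t=1$ [5]. Under optimal transport, contraction continues to the endpoint. When $1-t\lesssim\sigma$, its rate depends through (8) on the curvature and on the shape of the whole fiber.

## 5 Application: trajectory stability

**Corollary 5.1.** *Under Assumptions 1–2, let $\mathcal K\subset\Omega$ be compact. There is $C$ such that, for all sufficiently small $\sigma$, all $x\in\mathcal K$ and every absolutely continuous curve $\hat x_t$,*
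$$\sup_{t\in[0,1]}|\hat x_t-x_t|\le C\Big(|\hat x_0-x|+\int_0^1\big|\dot{\hat x}_t-v_t(\hat x_t)\big|\,dt\Big).$$

The curve may solve a learned ODE or interpolate a numerical scheme, and it need not stay in a tube. The residual is evaluated along that curve, so it differs from the training risk.

Some restriction on the seeds in Theorem 3.2 is necessary for every target in our class.

**Proposition 5.2.** *Under Assumptions 1–2, $\Omega\ne\mathbb R^d$, and $\sup_x\|DT_\sigma(x)\|\ge e^{c/\sigma^2}$ for some $c>0$ and all small $\sigma$. In particular, $\int_0^1\operatorname{Lip}(v_t)\,dt\ge c/\sigma^2$.*

## 6 Discussion

At regular seeds, OT-FM separates into two transport problems. The first chooses a point of the manifold. The second turns the remaining randomness of the seed into normal noise. Together they determine the velocity Jacobian to leading order at all times.

There are three limitations. The constants come from compactness, and we do not control their dependence on $d$ or on $1-\gamma(\mathcal K)$. The bounds (7) are locally uniform, whereas the limit (10) is proved only in probability and without a rate. Finally, the results concern the population coupling and give no statistical rate for minibatch training.

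## References

[1] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[2] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.

[3] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.

[4] J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

[5] S. Xu, Z. Yu, K. Fukumizu. Geometric velocity regularity for flow matching on manifold-concentrated data. *NeurIPS*, 2026.

[6] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[7] K. Fukumizu, W. Huang, H. Bao, S. Xu, N. Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683.

[8] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *CPAM* 44, 1991.

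[9] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39, 2019.

[10] R. McCann, B. Pass. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.* 238, 2020.

[11] R. Chu, J. Choi, D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110.

[12] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2010.

[13] L. Nenna, B. Pass. Transport type metrics on the space of probability measures involving singular base measures. arXiv:2201.00875.

[14] M. Gross, V. Tosatti, Y. Zhang. Collapsing of abelian fibered Calabi–Yau manifolds. *Duke Math. J.* 162, 2013.

[15] G. De Philippis, A. Figalli. Partial regularity for optimal transport maps. *Publ. Math. IHÉS* 121, 2015.

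[16] M. Goldman, M. Huesmann, F. Otto. Quantitative linearization results for the Monge–Ampère equation. *CPAM* 74, 2021.

[17] F. Otto, M. Prod'homme, T. Ried. Variational approach to regularity of optimal transport maps: general cost functions. *Ann. PDE* 7, 2021.

[18] O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE* 32, 2007.

[19] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization. *CPAM* 40, 1987.

[20] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361, 2023.

[21] A. Figalli. *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Related work

The target model and the question of a block decomposition come from [5]. The closest OT-FM result is [7], which treats $\sigma=0$ under partial-smoothness and nondegeneracy hypotheses. McCann and Pass [10] derived the nonlocal equation for noiseless transport between unequal dimensions. Formulas (5) and (8), in their almost-everywhere form, belong to that theory. Our noiseless regularity statement is a by-product, included because Theorem 4.1 needs it. Chu, Choi and Kwon [11] study recovery of transport maps when smoothing noise is removed from a manifold-supported source. We know of no earlier noise-uniform Hessian bound for general curved targets.

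The variational argument for (9) adapts Carlier, Galichon and Santambrogio [12]. Transport between conditional laws on fibers also appears in [13]. Theorems 3.2 and 4.1 resemble estimates for collapsing Calabi–Yau metrics [14]. There the fibration is given, whereas here it is part of the unknown.

Starting a regularity iteration at Alexandrov points follows De Philippis and Figalli [15]. Large-scale regularity and almost-minimizers for transport in equal dimensions were developed in [16, 17]. Our compactness scheme is in the style of Savin [18] and Avellaneda–Lin [19]. The level-set iteration uses classical ideas of De Giorgi and Talenti. The additional ingredients are the reduction (3) and mass comparisons that tolerate both its error and degeneracy at the fiber boundaries.

## B Proofs for the reduction

**Proof of Lemma 2.1.** The contraction theorem [6, 20] states that the Brenier map from a density $e^{-V}$ with $\nabla^2V\preceq\beta I$ to $\gamma$ is $\sqrt\beta$-Lipschitz. Here
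$$-\nabla^2\log q_\sigma=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(Y\mid Y+\sigma\xi=\cdot)\preceq\sigma^{-2}I.$$
Thus $\nabla^2\psi_\sigma\preceq\sigma^{-1}I$. This gives $DT_\sigma\succeq\sigma I$ and the first part of (3). With $Z=Y+\sigma\xi$, the left side of the second part equals $\psi_\sigma(Y)-\psi_\sigma(Z)-\langle\nabla\psi_\sigma(Z),Y-Z\rangle$. This is at most $|Y-Z|^2/(2\sigma)$. □

**Proof of Lemma 2.2.** By (3), $\nabla\psi_\sigma$ is bounded in every $L^q(\nu_0)$, $q<\infty$, uniformly in $\sigma$. Convexity gives $\psi_\sigma(y)-\psi_\sigma(z)\le C|\nabla\psi_\sigma(y)|$ on $\mathcal M$. With our normalization, this bounds $\psi_\sigma$ in $L^1(\nu_0)$. Morrey's inequality now gives precompactness in $C(\mathcal M)$.

Let $\psi_0$ be a limit point, and pass to a weak limit of the couplings $(X,Y)$. By (3), in the limit $Y$ maximizes $\langle X,\cdot\rangle-\psi_0$ almost surely. Hence $Y=\nabla\Phi_0(X)$, so $\Phi_0$ is the Brenier potential, unique up to a constant. The identity $\psi_0(Y)=\langle X,Y\rangle-\Phi_0(X)$, continuity and the normalization determine $\psi_0$. □

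**Proof of Lemma 2.3.** We first show that $\psi_0$ has a second-order expansion almost everywhere. Let $b(z)$ be the least $|x|$ for which $z$ maximizes $\langle x,\cdot\rangle-\psi_0$, with $b(z)=\infty$ if there is none. Since $b(T_0X)\le|X|$, we have $b\in L^k(\mathcal M)$. For integers $L\ge1$, set
$$\psi^L(z)=\max_{|x|\le L}\{\langle x,z\rangle-\Phi_0(x)\}.$$
This function is semiconvex in charts. It satisfies $\psi^L\le\psi_0$, with equality on $\{b\le L\}$.

Work in a chart. At almost every point of $\{b\le L\}$, Alexandrov's theorem gives $\psi^L$ a second-order Taylor polynomial $P$. At almost every such point, Lebesgue differentiation also gives
$$\int_{B_{3r}}b^k\mathbf 1_{\{b>L\}}\le(\eta_rr)^k,\qquad 0<\eta_r\to0,$$
for balls centered there.

By Markov's inequality, each $u\in B_{2r}$ is the midpoint of two points $u_\pm\in\{b\le2^jL\}$ within distance $d_j=C2^{-j}\eta_rr$ of $u$. If $b(u)\le2^{j+1}L$, the supporting function at $u$ gives
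$$(\psi_0-P)(u)\le\max_\pm(\psi_0-P)(u_\pm)+C2^jL\,d_j^2.$$
Start at any $u\in B_r$ with $b(u)<\infty$, and apply this repeatedly until $\{b\le L\}$ is reached. The total displacement is $o(r)$ and the total error is $o(r^2)$. Hence $\psi_0-P\le o(r^2)$ on a dense subset of $B_r$, and so on all of $B_r$. The opposite bound follows from $\psi_0\ge\psi^L$.

Thus, for almost every $x$, $\psi_0$ has an expansion at $y=T_0(x)$ and $\Phi_0$ is twice differentiable at $x$. Since $\Phi_0$ is Lipschitz, $\Phi_0(x+e)\le\Phi_0(x)+\langle y,e\rangle+C_x|e|^2$ for all $e$. Insert $e=(z-y)/(2C_x)$ into $\psi_0(z)\ge\langle x+e,z\rangle-\Phi_0(x+e)$ to obtain (4). □

## C Regularity above the noise scale

### C.1 Improvement of flatness

Write $\psi=\psi_\sigma|_{\mathcal M}$. A *jet* at $y$ is a function
$$Q(z)=\ell(z)+\tfrac12A[P_T(y)(z-y)],\qquad \ell(z)=a+\langle x_0,z-y\rangle,$$
with $A$ symmetric on $T_y\mathcal M$. Fix $\Lambda\ge1$. We call $\psi$ *$(\varepsilon,r)$-flat* at $y$, with jet $Q$, if $|x_0|\le\Lambda$, $\Lambda^{-1}I\preceq A\preceq\Lambda I$, and the following hold on $\mathcal M$:

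- **(F1)** $|\psi-Q|\le\varepsilon r^2$ for $|z-y|\le2r$.
- **(F2)** $\psi-Q\ge-\varepsilon^{3/4}|z-y|^2$ for $r\le|z-y|\le r\varepsilon^{-2}$.
- **(F3)** $\psi-\ell\ge\Lambda^{-1}|z-y|^2$ for $|z-y|\ge r$.

**Lemma C.1.** *There are $\theta\in(0,1/16)$ and $C_0,\bar\varepsilon>0$, depending only on $\Lambda,\mathcal M,f$, with the following property. Suppose that $\psi$ is $(\varepsilon,r)$-flat at $y$ and*
$$\varepsilon\le\bar\varepsilon,\qquad r\le\varepsilon^{10},\qquad \sigma\le\varepsilon^{10}r^2.$$
*Then there is a quadratic polynomial $P$, with coefficients bounded by $C_0$, such that $Q'=Q+\varepsilon r^2P\big(P_T(y)(z-y)/r\big)$ satisfies*
$$|\psi-Q'|\le\theta^{1/10}\varepsilon(\theta r)^2\qquad\text{for }|z-y|\le2\theta r.$$

**Proof.** Identify $T_y\mathcal M$ with $\mathbb R^k$, and put
$$z(u)=\zeta_y(ru),\qquad w(u)=r^{-2}(\psi-Q)(z(u)).$$
Then $|w|\le\varepsilon$ on $\bar B_1$. Consider any sequence of configurations satisfying the hypotheses, with $\varepsilon\to0$. We show that a subsequence of $w/\varepsilon$ converges uniformly on $B_{1/8}$ to a function with $C^3$ norm at most $C_0(\Lambda,\mathcal M,f)$. Choose $\theta$ so that its Taylor remainder on $B_{2\theta}$ is below $\theta^{21/10}/2$. The lemma then follows by contradiction.

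All statements below concern sufficiently late terms of the sequence. Constants $c,C$ depend only on $\Lambda,\mathcal M,f$. Put $L=\log(1/\varepsilon)$. We write $O(\varepsilon^\infty)$ for a quantity smaller than every power of $\varepsilon$, and call an event *negligible* if its probability is $r^kO(\varepsilon^\infty)$.

*Step 1: Coordinates and tails.* Write $x=x_0+rp+n$, with $p$ tangent and $n$ normal at $y$. Define $B_n=A-S_n$ and
$$\Pi(x,z)=r^{-2}\big(\langle rp+n,z-y\rangle-(\psi-\ell)(z)\big),\qquad \operatorname{gap}(x,z)=\max_{\mathcal M}\Pi(x,\cdot)-\Pi(x,z).$$
The subscript $n$ always denotes this matrix, and other subscripts on $B$ denote radii of balls. By (3) and (1),
$$\operatorname{gap}(X,Y)\le\varepsilon^{10}|\xi|^2, \tag{12}$$
$$\Pi(x,z(u))=\langle p,u\rangle-\tfrac12B_n[u]-w(u)+O(r|n||u|^3)\qquad(|u|\le\varepsilon^{-2}). \tag{13}$$

If $|u|\le3/4$ and $\operatorname{gap}(x,z(u))\le1$, comparison with $u+p/(4|p|)$ gives $|p|\le C(1+|n|)$. Let $n(X)$ be the normal coordinate of $X$. Since $X$ is Gaussian, every nonnegative function $F$ satisfies
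$$r^{-k}\,\mathbb E\big[F(n(X));\,Y\in z(B_{3/4}),\,|\xi|\le L\big]\le C\int F(n)(1+|n|)^ke^{-|n|^2/4}\,dn. \tag{14}$$
By independence of $Y$ and $\xi$, and by (14), respectively, the events
$$\mathcal N_1=\{|\xi|>L,\ |Y-y|\le r|\xi|\},\qquad \mathcal N_2=\{Y\in z(B_{3/4}),\ |\xi|\le L,\ |n(X)|>L\}$$
are negligible. Outside $\mathcal N_1$, the condition $Y\in z(\bar B_1)$ implies $|\xi|\le L$.

For $|u|<3/4$, the point $x'=\nabla\psi_\sigma(z(u))$ has zero gap at $z(u)$. The bound on $p$ and the first-order condition give $|\nabla w(u)|\le C(1+|n(x')|)$. By (3), $|n(x')|\le|n(X)|+|\xi|$ when $Y=z(u)$. Restrict (14) to $|\xi|\le1$ and use independence to get $\int_{B_{3/4}}|\nabla w|^{2k}\le C$. Morrey's inequality yields
$$[w]_{C^{1/2}(B_{3/4})}\le C. \tag{15}$$

*Step 2: The effective operator.* Let $\mathcal C$ be the convex set of normal vectors satisfying
$$\langle n,z-y\rangle\le(\psi-\ell)(z)\qquad\text{whenever }|z-y|\ge r\varepsilon^{-2}.$$
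Put $\delta=\varepsilon^{3/2}$ and define
$$\begin{aligned}K&=\{n\in\mathcal C:\ |n|\le L,\ B_n\succeq0\},\\ K^-&=\{n\in(1-\delta)K:\ B_n\succeq\varepsilon^{2/3}I\},\\ K^+&=\{n:\ |n|\le L,\ (1-\delta)n\in\mathcal C\}.\end{aligned}$$
By (1) and (F3), all three contain a ball $N_0=\{|n|\le c\}$ on which $cI\preceq B_n\preceq CI$. With $\omega(dn)=\gamma(x_0+n)\,dn$, set
$$F_0=\int_K\det B_n\,d\omega,\qquad \mathsf a=\int_K\operatorname{cof}B_n\,d\omega.$$
Then $F_0\le C$ and $cI\preceq\mathsf a\preceq CI$.

Let $\det_+$ equal the determinant on positive semidefinite matrices and zero elsewhere. For symmetric $D=O(\varepsilon)$, we claim that
$$\int_{K^\pm}\det\nolimits_+(B_n+D)\,d\omega=F_0+\operatorname{tr}(\mathsf aD)+o(\varepsilon). \tag{16}$$

Shrinking a convex subset of $\{|n|\le L\}$ that contains zero by a factor $1-s$ removes volume at most $CsL^m$. The function $\lambda_{\min}(B_n)$ is concave and is at least $1/\Lambda$ at zero. Shrinking $\{|n|\le L,\ \lambda_{\min}(B_n)\ge-\varepsilon^{2/3}\}$ with $s=4\Lambda\varepsilon^{2/3}$ therefore removes the whole shell
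$$\{|n|\le L,\ |\lambda_{\min}(B_n)|\le\varepsilon^{2/3}\}.$$
This shell has volume $O(\varepsilon^{2/3}L^m)$, and on it $|\det(B_n+D)|=O(\varepsilon^{2/3}L^{k-1})$.

Where $\lambda_{\min}(B_n)<-\varepsilon^{2/3}$, the integrand in (16) vanishes and $n\notin K$. Where $\lambda_{\min}(B_n)>\varepsilon^{2/3}$, the three sets differ only within $(1-\delta)^{-1}K\setminus(1-\delta)K$, which has volume $O(\delta L^m)$. Both integrals therefore equal $\int_K\det(B_n+D)\,d\omega+O(\varepsilon^{4/3}L^d)$. Expanding the determinant proves (16).

For a quadratic polynomial $\phi$, write
$$\mathcal L\phi=F_0-f(y)+\operatorname{tr}(\mathsf aD^2\phi).$$

*Step 3: Mass comparisons.* A *test* consists of a fixed ball $O\subset B_{1/2}$, a sign, and quadratics $\phi$ with coefficients $O(\varepsilon)$, such that
$$g=\pm(\phi-w)$$
is nonpositive on a fixed neighborhood of $\partial O$. Set $E_\lambda=\{u\in O:g(u)>\lambda\}$ and $\mathfrak m(\lambda)=|E_\lambda|$.

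Let $\lambda\ge0$, $h\in[\varepsilon^{3/2},\varepsilon^{1/2}]$, and $\lambda'=\lambda+C_1h^2$ with $C_1$ a large constant. For the signs $+$ and $-$ respectively, we claim that
$$f(y)\big(\mathfrak m(\lambda)-\mathfrak m(\lambda')\big)\ge\big(\mathcal L\phi-o(\varepsilon)\big)\mathfrak m(\lambda')+c\,|(E_{\lambda'}+B_h)\setminus E_{\lambda'}|-O(\varepsilon^\infty), \tag{17}$$
$$f(y)\big(\mathfrak m(\lambda)-\mathfrak m(\lambda')\big)\ge\big(-\mathcal L\phi-o(\varepsilon)\big)\mathfrak m(\lambda)+c\,|E_\lambda\setminus(E_\lambda\ominus B_h)|-O(\varepsilon^\infty). \tag{18}$$
Here $E\ominus B_h=\{u:u+B_h\subset E\}$. The error terms may depend on the test but are uniform in $\lambda$ and $h$. The constants $c,C_1$ do not depend on the test.

Put $D=D^2\phi$ and $H(u)=\langle p,u\rangle-\frac12B_n[u]-\phi(u)$. Let $x(u,n)$ be the point with $p=B_nu+\nabla\phi(u)$, so that $u$ is critical for $H$. For fixed $n$, the map $u\mapsto p$ is affine with determinant $\det(B_n+D)$. If $u\in O$ and $|n|\le L$, then $|p|\le CL$ and
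$$\gamma(x(u,n))=(1+O(rL))\,\gamma(x_0+n). \tag{19}$$

*Proof of (17).* Let $x=x(u,n)$ with $u\in O$ and $n\in K^-$. Consider $z\notin z(\bar B_1)$, and put $s=|z-y|/r>1$.

- If $s\le\varepsilon^{-2}$, then $z=z(u')$ with $|u'-u|\ge s/4$. By (13), (F2) and $B_n\succeq\varepsilon^{2/3}I$, we get $\Pi(x,z)\le H(u)-c\varepsilon^{2/3}s^2$. On the other hand, $\Pi(x,z(u))\ge H(u)-O(\varepsilon)$.
- If $s\ge\varepsilon^{-2}$, then (F3) and $n\in(1-\delta)\mathcal C$ give $\Pi(x,z)\le CLs-\delta s^2/\Lambda\le-c\delta s^2$. On the other hand, $\Pi(x,y)\ge-\varepsilon$.

In both cases $\operatorname{gap}(x,z)\ge c\delta s^2$. By (12), any occurrence of $(X,Y)=(x,z)$ lies in $\mathcal N_1$.

Outside $\mathcal N_1$, therefore, $X=x(u,n)$ forces $Y=z(u')$ with $|u'|\le1$. Equations (12) and (13) then give
$$g(u')-\tfrac12(B_n+D)[u'-u]\ge g(u'')-\tfrac12(B_n+D)[u''-u]-\varepsilon^3\qquad(|u''|\le1).$$
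Taking $u''=u$ shows that $|u'-u|=O(\varepsilon^{1/6})$. Since $E_0$ stays a fixed distance from $\partial O$, we conclude that $u'\in E_\lambda$ in each of two cases:

- $u\in E_{\lambda'}$ and $n\in K^-$, by taking $u''=u$.
- $u\in E_{\lambda'}+B_h$ and $n\in N_0$, by taking $u''\in E_{\lambda'}$ within distance $h$ of $u$.

By (16) and (19), the Gaussian mass of these seeds, divided by $r^k$, is at least
$$\big(f(y)+\mathcal L\phi-o(\varepsilon)\big)\mathfrak m(\lambda')+c\,|(E_{\lambda'}+B_h)\setminus E_{\lambda'}|.$$
Up to a negligible event, they are coupled into $z(E_\lambda)$, which has mass $r^k(f(y)+O(r))\mathfrak m(\lambda)$. This proves (17).

*Proof of (18).* Work outside $\mathcal N_1\cup\mathcal N_2$, and suppose that $Y=z(u')$ with $u'\in E_{\lambda'}$. The coordinates of $X$ satisfy $|n|\le L$ and $|p|\le CL$, and $\max\Pi(X,\cdot)\le CL$. For $s=|z-y|/r\ge\varepsilon^{-2}$, (F3) gives
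$$\langle n,z-y\rangle-(\psi-\ell)(z)\le CLsr^2\le\delta(\psi-\ell)(z).$$
Thus $n\in K^+$.

Let $u$ maximize $H$ over $\bar O$. Since $H(u')\le H(u)$, equations (12) and (13) give
$$g(u'')\ge g(u')+H(u'')-H(u)-\varepsilon^3\qquad(|u''|\le1).$$
Taking $u''=u$ gives $g(u)>\lambda$. Hence $u$ is interior, $u\in E_\lambda$, $X=x(u,n)$ and $B_n+D\succeq0$. If $n\in N_0$, taking all $u''\in u+B_h$ gives the stronger conclusion $u\in E_\lambda\ominus B_h$.

By (16) and (19), the Gaussian mass of all such seeds, divided by $r^k$, is at most
$$\big(f(y)+\mathcal L\phi+o(\varepsilon)\big)\mathfrak m(\lambda)-c\,|E_\lambda\setminus(E_\lambda\ominus B_h)|.$$
Comparison with the mass of $z(E_{\lambda'})$ proves (18).

*Step 4: Two maximum principles.* By Brunn–Minkowski, both $|(E+B_h)\setminus E|$ and $|E\setminus(E\ominus B_h)|$ are at least $c|E|\min\{1,h|E|^{-1/k}\}$. For either sign, we obtain
$$\mathfrak m(\lambda+C_1h^2)\le\frac{\mathfrak m(\lambda)}{1+c\beta}+O(\varepsilon^\infty), \tag{20}$$
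provided that
$$\beta:=\pm\mathcal L\phi-o(\varepsilon)+c\min\{1,h\,\mathfrak m(\lambda)^{-1/k}\}\ge0.$$
Also, (15) shows that $\mathfrak m(\lambda)\le\varepsilon^{7k}$ implies $\sup_Og\le\lambda+\varepsilon^3$. We deduce two statements.

**(P1)** *If $\pm\mathcal L\phi\ge\eta\varepsilon$ for a fixed $\eta>0$, then $\sup_Og\le o(\varepsilon)$.*

Take $h=\varepsilon^{3/2}$ and apply (20) a total of $\lceil\varepsilon^{-3/2}\rceil$ times. The level rises by $O(\varepsilon^{3/2})$, while the measure falls to $O(\varepsilon^\infty)$.

**(P2)** *If $O$ has radius $s$ and $|\mathcal L\phi|\le\kappa\varepsilon/s^2$, then $\sup_Og\le C_\kappa\varepsilon\,\mathfrak m(0)^{1/k}/s+o(\varepsilon)$, with $C_\kappa$ independent of $s$.*

Take $h=C'_\kappa\varepsilon/s$ with $C'_\kappa$ large. Since $\mathfrak m\le Cs^k$, we have $\beta\ge c\min\{1,h\mathfrak m^{-1/k}\}$. While $\mathfrak m>\varepsilon^{7k}$, the additive error can be absorbed, and $\mathfrak m$ halves within $C(1+\mathfrak m^{1/k}/h)$ steps. It therefore reaches $\varepsilon^{7k}$ within $C(L+\mathfrak m(0)^{1/k}/h)$ steps. Multiplying by the step size $C_1h^2$ proves (P2).

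*Step 5: Compactness.* Take $O=B_{1/2}$ and $\phi=\pm40\varepsilon(\frac15-|u|^2)$, with the sign of the test. These are valid tests, and $g\ge2\varepsilon$ on $B_{1/3}$. Applying (P1) with both signs forces
$$|F_0-f(y)|\le C\varepsilon.$$

For the plus sign, take $h=\varepsilon$ and integrate (17) over $0\le\lambda\le9\varepsilon$. The left side telescopes to at most $C\varepsilon^2$. The layer-cake formula gives
$$\int_{B_{1/3}}\Big(\sup_{u+B_\varepsilon}g-g(u)\Big)du\le C\varepsilon^2.$$
Splitting a translation into steps shorter than $\varepsilon$, we get
$$\int_{B_{1/4}}|w(u+e)-w(u)|\,du\le C\varepsilon(|e|+\varepsilon)\qquad(|e|\le1/20).$$
By the Kolmogorov–Riesz theorem, along a subsequence $w/\varepsilon\to W$ in $L^1(B_{1/4})$, with $|W|\le1$. We may also assume $\mathsf a\to\mathsf a_\infty$ and $(F_0-f(y))/\varepsilon\to b_\infty$.

*Step 6: Identification of the limit.* Let $\underline W\le\overline W$ be the lower and upper limits of $w/\varepsilon$, taken jointly in the sequence and the point. They are, respectively, a viscosity supersolution and subsolution of
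$$\operatorname{tr}(\mathsf a_\infty D^2W)+b_\infty=0. \tag{21}$$
Indeed, suppose that a quadratic $P$ touches $\underline W$ strictly from below and $\operatorname{tr}(\mathsf a_\infty D^2P)+b_\infty>0$. For a small ball and small $\eta>0$, the test $\phi=\varepsilon(P+\eta)$ contradicts (P1). The other case is symmetric.

Let $u_0$ be a Lebesgue point of $W$. Apply (P2) on $u_0+B_s$ to
$$\phi=\varepsilon\big(W(u_0)\mp\eta\mp3|u-u_0|^2/s^2\big).$$
Markov's inequality bounds both $W(u_0)-\underline W(u_0)$ and $\overline W(u_0)-W(u_0)$ by
$$\eta+C\Big(\eta^{-1}s^{-k}\int_{u_0+B_s}|W-W(u_0)|\Big)^{1/k}.$$
Letting $s\to0$ and then $\eta\to0$ shows that $\underline W=\overline W$ almost everywhere.

After a linear change of variables and subtraction of a quadratic, $\overline W$ is subharmonic and $\underline W$ is superharmonic. Their averages over balls agree, so the mean-value inequalities give $\overline W\le\underline W$ everywhere. Convergence is therefore locally uniform, and the limit solves (21). Interior estimates give the required $C^3$ bound. □

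### C.2 Proof of Proposition 3.1

*Initial scale.* Fix $x_*\in\Omega$ and $y_*=T_0(x_*)$. There is a jet $Q_*$ with slope $x_*$ and matrix $A_*\succ0$ such that $\psi_0-Q_*=o(|z-y_*|^2)$. For $y$ near $y_*$, let $Q_0$ be the jet at $y$ with the same affine part $\ell_0$ and with $A_0[u]=A_*[P_T(y_*)u]$.

Choose $\Lambda$ large, then $\varepsilon_0$ small, and then $r_0\le\varepsilon_0^{10}$ small. By (4) and Lemma 2.2, there is a neighborhood $V$ of $y_*$ such that, for $y\in V$ and all small $\sigma$,
$$\begin{aligned}|\psi-Q_0|&\le\tfrac14\varepsilon_0\max\{r_0,|z-y|\}^2&&\text{for }|z-y|\le r_0\varepsilon_0^{-2},\\ \psi-\ell_0&\ge2\Lambda^{-1}|z-y|^2&&\text{for }|z-y|\ge r_0.\end{aligned} \tag{22}$$
We also arrange that $|x_*|\le\Lambda/2$ and $16\Lambda^{-1}I\preceq A_0\preceq\frac\Lambda2I$.

*Iteration.* Put
$$r_j=\theta^jr_0,\qquad \varepsilon_j=\max\big\{\varepsilon_0\theta^{j/10},\,(\sigma/r_j^2)^{1/10}\big\}.$$
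Let $J$ be the last index with $\sigma/r_J^2\le\varepsilon_0^{10}$, so that $r_J\asymp\sqrt\sigma$. For $j\le J$, the smallness conditions of Lemma C.1 hold. Moreover,
$$\varepsilon_{j+1}\ge\theta^{1/10}\varepsilon_j,\qquad \sum_{j\le J}\varepsilon_j\le C\varepsilon_0,\qquad r_j\varepsilon_j^{-2}\le r_0\varepsilon_0^{-2}.$$

We claim that $\psi$ is $(\varepsilon_j,r_j)$-flat at $y$ for all $j\le J$. The case $j=0$ is (22). Given flatness at the earlier steps, Lemma C.1 supplies $Q_j$ and (F1). The slope and matrix have changed by at most $C\varepsilon_0$, so their bounds persist.

Let $\varrho=|z-y|\in[r_j,r_0\varepsilon_0^{-2}]$. Let $i\le j$ be the largest index with $\varrho\le2r_i$, or zero if there is none. Then $r_i\le\varrho/\theta$, and telescoping the jets gives
$$|\psi-Q_j|(z)\le C\varrho^2\sum_{l=i}^j\varepsilon_l\le C\varrho^2\min\big\{\varepsilon_0,\ \varepsilon_j(\varrho/r_j)^{1/10}\big\}. \tag{23}$$
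Here $C$ does not depend on $\varepsilon_0$ or $r_0$. For $\varrho\le r_j\varepsilon_j^{-2}$, the right side is at most $C\varepsilon_j^{4/5}\varrho^2\le\varepsilon_j^{3/4}\varrho^2$, which proves (F2). For $\varrho\le r_0$, (F3) follows from (23) and the lower bound on $A_0$. For $\varrho\ge r_0$, it follows from (22) and $|\ell_j-\ell_0|\le C\varepsilon_0\varrho^2$. This closes the induction.

*The noiseless limit.* Let $\sigma\to0$ with $j$ fixed. At every $y\in V$, the function $\psi_0$ is approximated at scale $r_j$ by a jet with bounded coefficients and error $Cr_j^{2+1/10}$. Campanato's characterization of Hölder spaces gives $\psi_0\in C^{2,1/10}_{\mathrm{loc}}(V)$.

By (4), $y_*$ is the unique maximizer of $\langle x_*,\cdot\rangle-\psi_0$, and it is nondegenerate. By the implicit function theorem, both properties persist near $x_*$, and the maximizer is $C^1$ with derivative (5). In particular, $\Omega$ is open.

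*Proof of (6).* For $x$ near $x_*$ and small $\sigma$, every maximizer $y$ of $\langle x,\cdot\rangle-\psi$ lies in $V$. Flatness at step $J$, (23) and the uniform bound on $\psi$ give
$$\Lambda^{-1}|z-y|^2-C\sigma\le(\psi-\ell_J)(z)\le C|z-y|^2+C\sigma\qquad(z\in\mathcal M).$$
Write $x-\nabla\ell_J=p+n$ in the splitting at $y$. We have $|n|\le|x-x_*|+C\varepsilon_0r_0$, so by (1) we may assume $|\langle n,z-y\rangle|\le|z-y|^2/(2\Lambda)$. Testing the maximality of $y$ against $\zeta_y(\sqrt\sigma\,p/|p|)$ gives $|p|\le C\sqrt\sigma$. Young's inequality now gives (6) near $x_*$. A finite cover of $\mathcal K$ completes the proof. □

## D Hessian and velocity proofs

We use Caffarelli's interior estimates [21, Chapter 4] in the following form. Let $Z$ be an open convex set with $B_a\subset Z\subset B_{1/a}$. Let $U$ be convex and zero on $\partial Z$, with $a\le\det D^2U\le1/a$. Then, for some $\alpha(a,d)\in(0,1)$, $U$ has interior $C^{1,\alpha}$ bounds depending only on $a$, $d$ and the distance to $\partial Z$. If $\det D^2U$ is also bounded in $C^\alpha(Z)$, then $U$ has corresponding interior $C^{2,\alpha}$ bounds.

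**Lemma D.1.** *Suppose that $x$ lies in a fixed bounded set and that $(x,y)$ satisfies (6) with fixed constants. For $p\in T_y\mathcal M$ and $n\in N_y\mathcal M$, put $x'=x+\sqrt\sigma\,p+n$ and*
$$U(p,n)=\sigma^{-1}\big(\Phi_\sigma(x')+\psi_\sigma(y)-\langle x',y\rangle\big).$$
*Uniformly for small $\sigma$, $U$ is bounded in $C^{2,\alpha}$ on a fixed ball around zero, and $cI\preceq D^2U\preceq CI$ there.*

The definition gives
$$T_\sigma(x')=y+\sqrt\sigma\,\nabla_pU+\sigma\nabla_nU,\qquad D^2U=R_\sigma^{-1}DT_\sigma(x')R_\sigma^{-1}. \tag{24}$$

**Proof.** *Step 1: Upper bound.* The function $U$ is convex and nonnegative. Let $\mathcal B_\lambda=\{|p|\le\lambda,\ |n|\le c_1\}$, with $c_1$ small and $\lambda$ fixed. If $X=x'$ with $(p,n)\in\mathcal B_\lambda$, then (1), (3) and (6) give
$$0\le U(p,n)\le\tfrac12|\xi|^2+C_\lambda-c|Y-y|^2/\sigma.$$
In particular, $|Y-y|\le C_\lambda\sqrt\sigma(1+|\xi|)$. In the coordinates $(p,n)$, the density of $X$ on $\mathcal B_\lambda$ is at least $c_\lambda\sigma^{k/2}$. Independence of $Y$ and $\xi$ therefore yields
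$$|\{U>s\}\cap\mathcal B_\lambda|\le C_\lambda\,\mathbb E\big[(1+|\xi|)^k;\ |\xi|^2\ge2(s-C_\lambda)\big].$$
For a large $s$ independent of $\sigma$, this is less than half the volume of $\frac12\mathcal B_\lambda$. Every point of $\frac12\mathcal B_\lambda$ is then the midpoint of two points where $U\le s$. By convexity, $U\le C_\lambda$ on $\frac12\mathcal B_\lambda$ and $|\nabla U|\le C_\lambda$ on $\frac14\mathcal B_\lambda$. In particular, $U(0)+|\nabla U(0)|\le C_2$.

*Step 2: A normalized section.* Let $\tilde U$ be $U$ minus its tangent plane at zero. Lemma 2.1 gives $\tilde U\ge|n|^2/2$. Next, apply Fenchel's inequality at $z=\zeta_y\big((C_2+1)\sqrt\sigma\,p/|p|\big)$. The upper bound in (6) gives $U\ge(C_2+1)|p|-C$ for $|n|\le c_1$, so $\tilde U\ge|p|-C$ there.

Consequently, $Z=\{\tilde U<c_1^2/32\}$ lies in $\frac14\mathcal B_\lambda$ for a fixed $\lambda$. By Step 1, $\nabla U$ is bounded on $Z$, and $Z$ contains a fixed ball around zero.

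*Step 3: The equation.* By (24),
$$\det D^2U=\frac{\gamma(x')}{\tilde q(\nabla U)},\qquad \tilde q(u,w)=\sigma^mq_\sigma(y+\sqrt\sigma\,u+\sigma w).$$
We claim that $c\le\tilde q\le C$ and $|\nabla\tilde q|\le C$ on bounded sets, uniformly for small $\sigma$.

By (1), the point $b=y+\sqrt\sigma\,u+\sigma w$ lies within $C\sigma$ of $\mathcal M$. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Then
$$q_\sigma(b)\asymp\sigma^{-m},\qquad \int_{\mathcal M}|b-z|^j\gamma_\sigma(b-z)\,d\operatorname{Vol}(z)\le C\sigma^{j-m}\quad(j=0,1,2).$$
These bounds control $\tilde q$ and $\nabla_w\tilde q$.

For a unit vector $e\in T_y\mathcal M$, split $e=P_T(z)e+P_N(z)e$ in the integral for $\partial_eq_\sigma(b)$. Integration by parts on $\mathcal M$ turns the first contribution into
$$\int_{\mathcal M}\operatorname{div}_{\mathcal M}(fP_Te)\,\gamma_\sigma(b-z)\,d\operatorname{Vol}(z)=O(\sigma^{-m}).$$
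The second is $O(\sigma^{-m-1/2})$, because $|P_N(z)e|\le C(\sqrt\sigma+|b-z|)$. This bounds $\nabla_u\tilde q$ and proves the claim.

Thus $\det D^2U$ lies between positive constants on $Z$. The $C^{1,\alpha}$ estimate applies on the section of half the height, and the equation makes $\det D^2U$ uniformly $C^\alpha$ there. The $C^{2,\alpha}$ estimate follows. The lower bound on the determinant then gives $D^2U\succeq cI$. □

**Proof of Theorem 3.2.** Apply Lemma D.1 to a maximizer $y$ from Proposition 3.1. By (24) and (1),
$$\operatorname{dist}(T_\sigma(x),\mathcal M)\le C\sigma,\qquad |\pi_{\mathcal M}(T_\sigma(x))-y|\le C\sqrt\sigma.$$
Inequality (6) persists, with new constants, when $y$ moves by $O(\sqrt\sigma)$ within $\mathcal M$. Apply the lemma again at $\pi_{\mathcal M}(T_\sigma(x))$. Then (24) gives (7). □

**Proof of Theorem 4.1.** *Step 1: The maps.* Fix $X\sim\gamma$. Realize $(Y_\sigma,\xi_\sigma)\sim\nu_0\otimes\gamma$ so that $T_\sigma(X)=Y_\sigma+\sigma\xi_\sigma$. The fiber transports can be chosen measurably [22, Corollary 5.22].

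Let $\xi'\sim\gamma$ be independent of $X$. Given $T_0(X)$, the vector $G(X)+P_T\xi'$ is standard Gaussian. Hence $T_0(X)+\sigma(G(X)+P_T\xi')$ has law $\nu_\sigma$. Optimality of $T_0$ and of $T_\sigma$ gives
$$0\le\Delta_\sigma:=\mathbb E\langle X,T_0(X)-Y_\sigma\rangle\le\sigma\big(\mathbb E\langle X,\xi_\sigma\rangle-\mathbb E\langle X,G(X)\rangle\big). \tag{25}$$
Since $Y_\sigma$ and $T_0(X)$ have the same law, (4) gives
$$\Delta_\sigma\ge\mathbb E\big[c(X)|Y_\sigma-T_0(X)|^2\big], \tag{26}$$
where $c(x)$ is the best constant in (4). In particular, $Y_\sigma\to T_0(X)$ in probability.

In any weak limit $(X,\xi)$ of $(X,\xi_\sigma)$, the vector $\xi$ is therefore standard Gaussian and independent of $T_0(X)$. The component $P_TX=\nabla_{\mathcal M}\psi_0(T_0X)$ is a function of $T_0(X)$. Brenier's theorem on each fiber gives
$$\mathbb E\langle X,\xi\rangle=\mathbb E\langle P_NX,P_N\xi\rangle\le\mathbb E\langle X,G(X)\rangle,$$
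with equality only if $P_N\xi=G(X)$ almost surely. By (25) and uniform integrability, equality holds.

It follows that $\Delta_\sigma=o(\sigma)$ and that $(X,P_N\xi_\sigma)$ converges in law to $(X,G(X))$. Approximating $G$ in probability by continuous functions gives $P_N\xi_\sigma\to G(X)$ in probability. By (26), $Y_\sigma-T_0(X)=o_{\mathbb P}(\sqrt\sigma)$. By (1), its normal component is $o_{\mathbb P}(\sigma)$. This proves (9).

*Step 2: The Hessians.* It suffices to extract from any sequence $\sigma\to0$ a subsequence along which (10) holds almost everywhere. By (9), translation invariance of Lebesgue measure and a diagonal argument, we can arrange that for almost every $x$:

1. Both limits in (9) hold at $x$.
2. $\sigma^{-1/2}(T_\sigma-T_0)(x+\sqrt\sigma\,e)\to0$ for every $e\in\mathbb Q^d$.
3. Both limits in (9) hold at $x+n$ for almost every small $n\in N_{T_0(x)}\mathcal M$.

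The third property follows from the first by the disintegration (8).

Fix such an $x\in\Omega$ and put $y=T_0(x)$. By the first property and the proof of Theorem 3.2, $(x,y)$ satisfies (6). Lemma D.1 makes the rescaled potentials precompact in $C^2$ near zero. Let $U_\infty$ be a limit point. By (24) and (5), the second property gives
$$\nabla_pU_\infty(p,0)=H_0(x)p.$$
Since $T_0(x+n)=y$ for small normal $n$, the third gives
$$\nabla_pU_\infty(0,n)=0,\qquad \nabla_nU_\infty(0,n)=\nabla\chi_y(P_Nx+n).$$
In particular, $\chi_y$ is $C^2$ near $P_Nx$, and $D^2U_\infty(0)=H_0(x)\oplus\Gamma(x)$ for every limit point. This proves (10). Finally, $DT_\sigma\succeq\sigma I$ gives $\Gamma\succeq I$. □

**Proof of Theorem 4.2.** (a) By (7), $H=DT_\sigma(x)$ has $k$ eigenvalues in $[c,C]$ and $m$ eigenvalues in $[c\sigma,C\sigma]$. Let $P'$ be the spectral projector for the latter. A unit vector $e$ in its range satisfies $c|P_Te|^2\le H[e]\le C\sigma$. Since $P'$ and $P_N$ have equal rank, $\|P'-P_N\|\le C\sqrt\sigma$.

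Uniformly in $t$, the function $j_t$ is bounded on the large eigenvalues and lies in $[-C/\sigma_t,-c/\sigma_t]$ on the small ones. Project the decomposition $J_t=(I-P')J_t(I-P')+P'J_tP'$ onto the tangent and normal spaces. Using $\sigma\le C\sigma_t$, we obtain the three block bounds. Young's inequality gives (11).

(b) Put $\bar H=H_0\oplus\sigma\Gamma$, $M_t=(1-t)I+tH$ and $\bar M_t=(1-t)I+t\bar H$. Then
$$j_t(H)-j_t(\bar H)=M_t^{-1}(H-\bar H)\bar M_t^{-1}.$$
Fix a point and a subsequence for which (10) holds. The matrices $R_{\sigma_t}M_t^{-1}R_{\sigma_t}$, $R_{\sigma_t}\bar M_t^{-1}R_{\sigma_t}$ and $R_{\sigma_t}^{-1}R_\sigma$ are bounded uniformly in $t$ and small $\sigma$. The supremum in (b) is thus at most $C_x\|R_\sigma^{-1}(H-\bar H)R_\sigma^{-1}\|$, which tends to zero. □

## E Stability proofs

**Proof of Corollary 5.1.** We first show that $|T_\sigma(x')|\le C(1+|x'|)$ on $\mathbb R^d$. Let $e$ be the direction of $T_\sigma(x')$. By monotonicity, $|T_\sigma|\ge|T_\sigma(x')|/3$ on the unit ball around $x'+2e$. Hence
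$$c\,e^{-(|x'|+3)^2/2}\le\mathbb P\big(|Y+\sigma\xi|\ge|T_\sigma(x')|/3\big)\le Ce^{-c|T_\sigma(x')|^2},$$
which gives the bound. Combine it with Theorem 3.2 on a compact neighborhood of $\mathcal K$ to obtain
$$|T_\sigma(x')-T_\sigma(x)|\le C|x'-x|\qquad(x\in\mathcal K,\ x'\in\mathbb R^d).$$

At time $t$, write $\hat x_t=(1-t)x'+tT_\sigma(x')$. Put $a=x'-x$, $b=T_\sigma(x')-T_\sigma(x)$ and $\Delta=\hat x_t-x_t=(1-t)a+tb$. Then $\langle a,b\rangle\ge0$ and $v_t(\hat x_t)-v_t(x_t)=b-a$.

For $t\le1/2$, we have $|b-a|\le C|a|\le2C|\Delta|$. For $t\ge1/2$, we have $\langle b-a,\Delta\rangle\le t|b|^2\le2|\Delta|^2$. In both cases $\langle b-a,\Delta\rangle\le C|\Delta|^2$, and Grönwall's inequality concludes the proof. □

**Proof of Proposition 5.2.** A closed manifold of positive dimension is not convex. If $\Omega=\mathbb R^d$, then $\Phi_0$ is differentiable everywhere, with gradient in $\mathcal M$. The range of its subdifferential contains the relative interior of $\operatorname{dom}\Phi_0^*=\operatorname{conv}\mathcal M$. This would force $\mathcal M=\operatorname{conv}\mathcal M$, a contradiction.

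Now fix $z\in\operatorname{conv}\mathcal M\setminus\mathcal M$. Convexity and Lemma 2.2 give $\psi_\sigma(z)\le C$ for small $\sigma$. Jensen's inequality and (3) give
$$-\inf\psi_\sigma=\Phi_\sigma(0)\le\mathbb E\Phi_\sigma(X)\le C.$$
Since $\nabla^2\psi_\sigma\preceq\sigma^{-1}I$, the point $x=\nabla\psi_\sigma(z)$ satisfies $|x|^2\le2(\psi_\sigma(z)-\inf\psi_\sigma)/\sigma\le C/\sigma$. Therefore
$$\det DT_\sigma(x)=\frac{\gamma(x)}{q_\sigma(z)}\ge\sigma^d\exp\Big(\frac{\operatorname{dist}(z,\mathcal M)^2}{2\sigma^2}-\frac C\sigma\Big).$$
This gives $\|DT_\sigma(x)\|\ge e^{c/\sigma^2}$ for small $\sigma$. The last assertion follows from $\operatorname{Lip}(T_\sigma)\le\exp\int_0^1\operatorname{Lip}(v_t)\,dt$. □
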